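\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Fh}{\widehat{\overline{F}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\textbf{Optimal estimation of the proportional hazard premium under informative censoring in a multiplicative loss model}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\smallskip

\noindent Estimators of reinsurance premiums from censored claims usually require the policy limit to be unbounded and independent of the loss. We drop both requirements in a model where the loss is a latent risk level times an independent noise, and the recorded limit depends arbitrarily on the risk level. Under regularity bounds on the Mellin transform of the noise, and for loss tails bounded by a Pareto tail heavier than that of the noise, the proportional hazard premium is identifiable if and only if Krein's logarithmic integral of the noise diverges. In that case we find the exact order of the minimax risk for every distribution of the limits. It is attained by an explicit estimator based on Wiener--Kolmogorov prediction. With lognormal noise and limits bounded away from zero, a fixed finite layer whose exhaustion probability is bounded below is priced at the rate $n^{-1/2+o(1)}$, even if it lies above every limit in the portfolio.

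\section{\textbf{Introduction}}\label{sec1}

\noindent Consider $n\geq2$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ of positive random variables (rv's). The loss $X$ has cumulative distribution function (cdf) $F$ and the policy limit $Y$ has cdf $G$. For each claim, the insurer knows the payment $Z_i:=\min(X_i,Y_i)$, the indicator $\delta_i:=\one\{X_i\leq Y_i\}$ and the limit $Y_i$, which is written in the contract. With $\Fb:=1-F$ and a risk aversion index $\rho\geq1$, the proportional hazard premiums (PHP's) of Wang (1996) for a finite layer and for the unlimited layer above a retention $R$ are
\[
\Pi_\rho(R,L):=\int_R^L\Fb(x)^{1/\rho}dx\quad\text{and}\quad\Pi_\rho(R):=\Pi_\rho(R,\infty).
\]

\noindent Soltane, Meraghni and Necir (2016) estimated $\Pi_\rho(R)$ when $X$ and $Y$ are independent, both tails are regularly varying and $R$ is an intermediate quantile of $Z$. They used the adapted Hill estimator of the tail index $\gamma_1$ of $F$, studied by Beirlant et al.\ (2007) and Einmahl et al.\ (2008). Later contributions, such as Bladt and Rodionov (2023) and Goegebeur et al.\ (2024), keep the independence assumption.\smallskip

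\noindent The application that motivates Soltane et al.\ (2016) is a contractual ceiling on payments, with the reinsurer covering the excess. It raises two difficulties that their model leaves out. First, the limits may be bounded, so that the reinsured layer is never observed; see Gatti and W\"uthrich (2023). Second, larger risks tend to buy larger limits. Without further structure, dependent censoring makes $F$ unidentifiable (Tsiatis, 1975). Usual remedies are a known copula (Zheng and Klein, 1995) or a parametric copula with parametric margins (Czado and Van Keilegom, 2023). The effect of dependence on extreme value estimators was examined by Stupfler (2019), and the survey of Albrecher and Beirlant (2025) warns against assuming independence for insurance data.\smallskip

\noindent A limit is chosen before the accident occurs. The parties may know a great deal about the risk, but they cannot know everything about the future claim. We express this by the model
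\begin{equation}\label{model}
X=\Sigma V,\qquad V\text{ independent of }(\Sigma,Y),
\end{equation}
where $\Sigma>0$ is an unobserved risk level and $V>0$ is a noise specific to the accident. \emph{The dependence between $\Sigma$ and $Y$ is arbitrary.} Exponential noise gives the mixed exponential distributions used to price increased limits (Keatinge, 1999), and Weibull noise covers the Burr laws. Any loss distribution is a weak limit of such mixtures as $V$ concentrates at $1$.\smallskip

\noindent The adapted Hill estimator fails in this model. For instance, let $V$ be lognormal and $Y=\Sigma$, with $\PP(\Sigma>z)=z^{-1/\gamma_1}$ for $z\geq1$. Then $X$ and $Z=\Sigma\min(V,1)$ both have tail index $\gamma_1$, while a fixed fraction of the large $Z$'s is censored. Dividing Hill's estimator by the uncensored proportion therefore overestimates $\gamma_1$, however large the sample is.\smallskip

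\noindent We use instead the smoothness that $V$ gives to $F$. Call \emph{gauge} an even function $w\geq0$ such that $s\mapsto w(\sqrt s)$ is concave and increases to infinity, and $w(t)\leq\mu t^2$ for some $\mu<\infty$. Throughout, we fix $a>1$ with $\E V^a<\infty$. Our upper bounds assume that, for some gauge $w$,
\begin{equation}\label{A1}
|\E V^{x+it}|\leq C_0e^{-w(t)},\qquad 0\leq x\leq a,\ t\in\mathbb R.
\end{equation}
Set $\ell_n:=\frac12\log n$ and $W_n:=\min(w,\ell_n)$, and define, for $\Re z>0$,
\begin{equation}\label{defU}
U_n(z):=\frac2\pi\int_0^\infty\frac{zW_n(t)}{z^2+t^2}dt,\qquad
d_n:=\frac2\pi\int_0^\infty\frac{W_n(t)}{t^2}dt,\qquad h_n:=e^{d_n}.
\end{equation}
The number $h_n$ will turn out to be the factor by which the data allow one to see beyond a limit. It tends to infinity if and only if
\begin{equation}\label{Krein}
\int_1^\infty\frac{w(t)}{t^2}dt=\infty .
\end{equation}

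\noindent We regard $u=\log x$ as time. The curve $s_i(u):=\one\{\log X_i>u\}$ is observed until time $\log Y_i$, and we predict its future linearly from its past. Let $j_n$ be the function on $(0,\infty)$ with Laplace transform $\exp\{U_n(z+2a)-\ell_n\}-1$. Define $\widehat s_i$ by the Volterra equation
\begin{equation}\label{Volterra}
\widehat s_i(u)=
\begin{cases}
\one\{\log Z_i>u\}, & u<\log Y_i,\\[2pt]
-\displaystyle\int_0^\infty j_n(v)\widehat s_i(u-v)dv, & u\geq\log Y_i .
\end{cases}
\end{equation}
The existence of $j_n$ and $\widehat s_i$ is checked in Section \ref{sec4}. With $z_+:=\max(z,0)$, our estimators are
\[
\Fh(x):=\frac1n\sum_{i=1}^n\widehat s_i(\log x),\qquad
\widehat\Pi_\rho(R,L):=\int_R^L\big(\Fh(x)\big)_+^{1/\rho}dx,
\]
and $\widehat\Pi_\rho(R):=\widehat\Pi_\rho(\min(R,h_n),h_n)$. They use $w$ and $a$, but not the exact law of $V$, the cdf $G$ or the tail index. There is no sample fraction to select.\smallskip

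\noindent Several of the underlying ideas are classical. Equation \eqref{Volterra} is a Wiener--Kolmogorov predictor obtained by spectral factorization, and \eqref{Krein} is Krein's condition for the past of a stationary process to determine its future (Krein, 1945; Wiener, 1949; Dym and McKean, 1976). The same integral governs the completeness of one-sided translates in $L^1$ (Nyman, 1950), which is the analytic counterpart of our identifiability criterion. The statistical extrapolation of smooth densities was studied by Ibragimov (2006) and Daskalakis et al.\ (2021). Brown and Grabovsky (2024) found the exact stability exponent for extrapolating completely monotone functions; their arcsine exponent reappears in Section \ref{sec3}. A logarithmic extrapolation range is known in the unseen species problem (Orlitsky et al., 2016), and Polyanskiy and Wu (2019) derive lower bounds for that problem by complex analysis. What is new here, to our knowledge, is the treatment of informative limits and the fact that the truncated Krein integral $d_n$ determines the minimax risk for a heavy-tailed premium up to constants.\smallskip

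\noindent Section \ref{sec2} contains the results, and Section \ref{sec3} evaluates them for the usual noise laws. The proofs are in Section \ref{sec4}. The Appendix gives the construction behind the lower bounds and the properties of $U_n$.

\section{\textbf{Main results}}\label{sec2}

\noindent Model \eqref{model} is assumed from now on. Our first result is a finite sample inequality. Its main term is small unless the risk level is comparable to $h_nY$ or larger. Thus each policy behaves as if its limit had been multiplied by $h_n$.

\begin{theorem}\label{T1}
Assume \eqref{A1} and let $0<\beta\leq a$. For every law of $(\Sigma,Y)$ and every $n\geq2$,
\[
\Big(\E\int_0^{h_n}\big(\Fh(x)-\Fb(x)\big)^2x^{2\beta-1}dx\Big)^{1/2}
\leq C\,\E\Big[\Sigma^\beta\min\Big(1,\frac{\Sigma}{h_nY}\Big)^{a-\beta}\Big]+Ch_n^{2\beta-2a},
\]
where $C$ depends only on $a$, $\beta$, $\mu$ and $C_0$.
\end{theorem}

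\noindent The lower bounds require the gauge to be accurate up to a polynomial factor. That is, for some $0<\eta\leq1$, $c_0>0$ and integer $N\geq0$, we have $\E V^{-\eta}<\infty$ and
\begin{equation}\label{A2}
|\E V^{x+it}|\geq c_0(1+|t|)^{-N}e^{-w(t)},\qquad-\eta\leq x\leq a,\ t\in\mathbb R .
\end{equation}
When \eqref{A1} and \eqref{A2} both hold, $w(t)=-\log|\E V^{it}|+O(\log(2+|t|))$. Condition \eqref{Krein} and the order of $h_n$ then depend on the law of $V$ alone.\smallskip

\noindent Let $G$ be any cdf on $(0,\infty)$ and let $A>0$. We denote by $\mathcal P=\mathcal P(G,\gamma_1,A)$ the set of all laws of $(\Sigma,Y)$ such that $Y$ has cdf $G$ and $\Fb(x)\leq Ax^{-1/\gamma_1}$ for all $x>0$. Put
\begin{equation}\label{eps}
\varepsilon_n:=\inf_{y>0}\big\{G(y)+(yh_n)^{-1/\gamma_1}\big\}.
\end{equation}
Clearly $\varepsilon_n\to0$ under \eqref{Krein}. Below, $T_n$ ranges over all estimators based on $(Z_i,\delta_i,Y_i)_{i\leq n}$, including those that use $G$, $\gamma_1$, $A$ and the law of $V$.

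\begin{theorem}\label{T2}
Let $1\leq\rho<1/\gamma_1<a$.
\begin{enumerate}
\item[(i)] Under \eqref{A1}, there is $C<\infty$ such that, for all $n\geq2$,
\[
\sup_{\mathcal P}\E\sup_{R\geq0}\big|\widehat\Pi_\rho(R)-\Pi_\rho(R)\big|\leq C\varepsilon_n^{1/\rho-\gamma_1}.
\]
\item[(ii)] Under \eqref{A2} and \eqref{Krein}, there is $c>0$ such that, for all large $n$ and all $0\leq R\leq c\,\varepsilon_n^{-\gamma_1}$,
\[
\inf_{T_n}\sup_{\mathcal P}\E\big|T_n-\Pi_\rho(R)\big|\geq c\,\varepsilon_n^{1/\rho-\gamma_1}.
\]
\item[(iii)] If \eqref{A2} holds and \eqref{Krein} fails, then for every $R\geq0$ two members of $\mathcal P$ give the same law to $(Z,\delta,Y)$ and different values to $\Pi_\rho(R)$.
\end{enumerate}
\end{theorem}

\noindent Hence, under \eqref{A1} and \eqref{A2}, the premium is identifiable in $\mathcal P$ exactly when \eqref{Krein} holds, and $\widehat\Pi_\rho(R)$ is then minimax up to a constant. Let $\tau:=\inf\{y:G(y)>0\}$ be the smallest limit. If $\tau>0$, then $\varepsilon_n\asymp h_n^{-1/\gamma_1}$, and the minimax risk is of order
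\[
h_n^{1-1/(\rho\gamma_1)} .
\]
This is the order of the premium of a Pareto tail above $\tau h_n$. When $\tau>0$ is known, one may replace every $Y_i$ by $\tau$ in \eqref{Volterra}. By Theorem \ref{T2}(i) for the constant limit $\tau$, the same rate is then attained from the $Z_i$'s alone.\smallskip

\noindent For regularly varying tails, we can also treat growing retentions and the tail index, with no second-order condition.

\begin{corollary}\label{Cor}
Assume \eqref{A1}, \eqref{Krein} and $\tau>0$. Let $\Fb$ be regularly varying with index $-1/\gamma_1$, where $1\leq\rho<1/\gamma_1<a$. If $R_n\to\infty$ and $R_n/h_n\to0$, then
\[
\sup_{0\leq R\leq R_n}\Big|\frac{\widehat\Pi_\rho(R)}{\Pi_\rho(R)}-1\Big|\overset{\PP}{\to}0
\quad\text{and}\quad
\Big(1+\log_2\frac{\widehat\Pi_1(R_n)}{\widehat\Pi_1(2R_n)}\Big)^{-1}\overset{\PP}{\to}\gamma_1 .
\]
\end{corollary}

\noindent Since $w(t)\leq\mu t^2$, we always have $d_n=O(\sqrt{\log n})$. The minimax rate for the unlimited layer is therefore slower than any power of $n$, however heavy the tail of $G$ may be. Finite layers can be much easier. For $L>\tau>0$, set
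\[
\mathcal E_n(L):=\inf_{\lambda>0}(L/\tau)^\lambda e^{-U_n(\lambda)},
\]
and let $\mathcal P_b$ consist of the members of $\mathcal P$ with $\Fb(L)\geq b$.

\begin{theorem}\label{T3}
Assume \eqref{A1}, \eqref{A2}, \eqref{Krein} and $\tau>0$. Let $\rho\geq1$, $1<1/\gamma_1<a$, $0\leq R<L$ and $L>\tau$, and let $b>0$ be small enough. If $\tau<L_1<L<L_2$, then for all large $n$,
\[
\mathcal E_n(L_1)\leq\inf_{T_n}\sup_{\mathcal P_b}\E\big|T_n-\Pi_\rho(R,L)\big|
\leq\sup_{\mathcal P_b}\E\big|\widehat\Pi_\rho(R,L)-\Pi_\rho(R,L)\big|\leq\mathcal E_n(L_2).
\]
\end{theorem}

\noindent Unlike Theorem \ref{T2}, this result determines the risk only up to an arbitrarily small displacement of $L$. That is enough to give the exact exponents below.

\section{\textbf{Examples}}\label{sec3}

\noindent We write $s:=\log(L/\tau)$ and denote by $\mathcal R_n$ the minimax risk in Theorem \ref{T3}.\smallskip

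\noindent\textbf{Lognormal noise.} Let $\log V$ be normal with variance $\sigma^2$. Conditions \eqref{A1} and \eqref{A2} hold for every $a$ with $w(t)=\sigma^2t^2/2$, and
\[
h_n=\exp\Big(\frac{2\sigma}{\pi}\sqrt{\log n}\Big).
\]
Put $\Omega:=\sigma^{-1}\sqrt{\log n}$. Then $U_n(\lambda)=\ell_nP(\lambda/\Omega)$, where the function $P$ of \eqref{defP} satisfies $P'(z)\sim4/(3\pi z^2)$ and $1-P(z)\sim4/(3\pi z)$ as $z\to\infty$. The minimizer in $\mathcal E_n(L)$ thus satisfies $\lambda^2\sim4\ell_n\Omega/(3\pi s)$, and $\ell_n+\log\mathcal E_n(L)\sim2\lambda s$. Letting $L_1$ and $L_2$ tend to $L$ gives
\[
\mathcal R_n=n^{-1/2}\exp\Big\{(1+o(1))\Big(\frac{8\log(L/\tau)}{3\pi\sigma}\Big)^{1/2}(\log n)^{3/4}\Big\}.
\]
The rate is almost parametric, although no loss in the layer need ever be observed.\smallskip

\noindent\textbf{Gamma, Weibull and Burr noises.} Let $V=\prod_k\Gamma_k^{c_k}$ be a finite product of nonzero powers of independent gamma rv's, with $\E V^a<\infty$, and put $\vartheta:=\sum_k|c_k|$. Thus $\vartheta=1$ for gamma noise and $\vartheta=1/\kappa$ for Weibull noise of shape $\kappa$. By Stirling's formula, \eqref{A1} and \eqref{A2} hold with
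\[
w(t)=\tfrac\pi2\vartheta|t|-N_0\log|t|\ \text{ for }|t|\geq t_0,\qquad w(t)=w(t_0)t^2/t_0^2\ \text{ for }|t|\leq t_0,
\]
where $N_0$, and then $t_0$, are taken large. It follows that $h_n\asymp(\log n)^\vartheta$. Moreover $W_n(t)=\min(\frac\pi2\vartheta|t|,\ell_n)+O(\log\ell_n)$, so that, with $\Omega_0:=2\ell_n/(\pi\vartheta)$ and uniformly in $\lambda$,
\[
U_n(\lambda)=\vartheta\Omega_0\arctan\frac{\lambda}{\Omega_0}+\frac{\vartheta\lambda}2\log\Big(1+\frac{\Omega_0^2}{\lambda^2}\Big)+O(\log\ell_n).
\]
Without the remainder, $\lambda s-U_n(\lambda)$ is smallest when $1+\Omega_0^2/\lambda^2=e^{2s/\vartheta}$. Therefore
\[
\mathcal R_n=n^{-\frac1\pi\arcsin\left((\tau/L)^{1/\vartheta}\right)+o(1)} .
\]
For mixed exponential losses, pricing up to twice the smallest limit has rate $n^{-1/6+o(1)}$. The exponent for $\vartheta=1$ agrees with that of Brown and Grabovsky (2024) at precision $n^{-1/2}$.\smallskip

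\noindent\textbf{Pareto noise.} If $\PP(V>x)=x^{-\alpha}$ for $x\geq1$, with $\alpha>a$, then \eqref{A1} and \eqref{A2} hold with $w(t)=\frac12\log(1+t^2)$. Condition \eqref{Krein} fails and the premium is not identifiable.\smallskip

\noindent\textbf{Unknown noise.} Take $w(t)=|t|/\log|t|$ for large $|t|$, continued quadratically as above. This gauge satisfies \eqref{Krein}, and \eqref{A1} holds for every noise in the first two examples. By Theorem \ref{T2}(i), a single estimator is consistent for all of them when $1\leq\rho<1/\gamma_1<a$. We do not claim that it attains their optimal rates.\smallskip

\noindent\textbf{Arbitrarily small limits.} If $G(y)\asymp y^k$ as $y\downarrow0$, then $\varepsilon_n\asymp h_n^{-k/(1+k\gamma_1)}$. In the worst case, it is the lower tail of $G$ that governs the accuracy.

\section{\textbf{Proofs}}\label{sec4}

\noindent We drop the index $n$ from $\ell_n,W_n,U_n,d_n,h_n$ and write $r:=1/\gamma_1$. The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the member of $\mathcal P$. For a function $f$ on $\mathbb R$, let $\mathcal Lf(z):=\int e^{-zu}f(u)du$. By Plancherel's theorem,
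\[
\|f\|_\beta^2:=\int e^{2\beta u}f(u)^2du=\frac1{2\pi}\int|\mathcal Lf(-\beta+it)|^2dt .
\]
Since $\ell-W$ has compact support, for fixed $n$ we have $U(z)-\ell=O(1/|z|)$ on $\Re z\geq a/2$. The two functions $\exp\{\pm(U(z+2a)-\ell)\}-1$ thus belong to the Hardy space $H^2$ of the half-plane $\Re z>-3a/2$. By the Paley--Wiener theorem, they are the Laplace transforms of real functions $j_\pm$ supported by $[0,\infty)$, with $\|j_\pm\|_{3a/2}<\infty$. In particular $\int e^{au}|j_\pm(u)|du<\infty$, and $j_+$ is the kernel $j_n$ of \eqref{Volterra}. The operators
\[
Jf:=e^{\ell}(f+j_+*f)\quad\text{and}\quad J^{-1}f:=e^{-\ell}(f+j_-*f)
\]
are inverse to each other and multiply $\mathcal Lf(z)$ by $e^{\pm U(z+2a)}$. They are causal: their output at $u$ depends only on the input on $(-\infty,u]$. By Lemma \ref{Lem}(i),
\begin{equation}\label{norms}
\|Jf\|_\beta\leq\sqrt n\,\|f\|_\beta,\qquad\|J^{-1}f\|_\beta\leq e^{-U(2a-\beta)}\|f\|_\beta,\qquad-\infty<\beta\leq a .
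\end{equation}
By causality, the function
\begin{equation}\label{shat}
\widehat s_i=J^{-1}\big(\one_{(-\infty,\log Y_i)}Js_i\big)
\end{equation}
equals $s_i$ on $(-\infty,\log Y_i)$, and $J\widehat s_i$ vanishes on $[\log Y_i,\infty)$. It is therefore the unique locally bounded solution of \eqref{Volterra}. The prediction error is
\[
e_i:=s_i-\widehat s_i=J^{-1}\big(\one_{[\log Y_i,\infty)}Js_i\big).
\]
Let $0<\alpha\leq a$ and $\beta\leq\alpha$. We have $\|\one_{[\log y,\infty)}f\|_\beta\leq y^{\beta-\alpha}\|f\|_\alpha$ and $\|s_i\|_\alpha=X_i^\alpha/\sqrt{2\alpha}$. Hence \eqref{norms} gives
\begin{equation}\label{size}
\|e_i\|_\beta\leq\sqrt{n/(2\alpha)}\;e^{-U(2a-\beta)}Y_i^{\beta-\alpha}X_i^\alpha .
\end{equation}
By \eqref{model}, $\E[s_i(u)\mid\Sigma_i,Y_i]=S(u-\log\Sigma_i)$, where $S(u):=\PP(\log V>u)$. We have $\mathcal LS(z)=-\E V^{-z}/z$ for $-a\leq\Re z<0$. Lemma \ref{Lem}(i), condition \eqref{A1} and $W\leq w$ yield
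\[
\|JS\|_\alpha^2\leq\frac1{2\pi}\int e^{2W(t)+2U(2a-\alpha)}\frac{C_0^2e^{-2w(t)}}{\alpha^2+t^2}dt\leq\frac{C_0^2}{2\alpha}e^{2U(2a-\alpha)} .
\]
By Fubini's theorem, conditional expectation given $(\Sigma_i,Y_i)$ commutes with $J$ and $J^{-1}$. It also commutes with the cut at $\log Y_i$. Consequently
\begin{equation}\label{bias}
\big\|\E[e_i\mid\Sigma_i,Y_i]\big\|_\beta\leq\frac{C_0}{\sqrt{2\alpha}}\,e^{U(2a-\alpha)-U(2a-\beta)}Y_i^{\beta-\alpha}\Sigma_i^\alpha .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
Lemma \ref{Lem}(ii) shows that $e^{U(\lambda)}\asymp h^\lambda$ for $0<\lambda\leq2a$. Applying \eqref{bias} with $\alpha=\beta$ and with $\alpha=a$, we obtain
\[
\big\|\E[e_i\mid\Sigma_i,Y_i]\big\|_\beta\leq C\min\big\{\Sigma_i^\beta,\ (hY_i)^{\beta-a}\Sigma_i^a\big\}.
\]
As $\Fb(e^u)-\E\Fh(e^u)=\E e_1(u)$, Minkowski's inequality bounds the bias by the first term of the theorem.

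By causality, the restriction of \eqref{shat} to $(-\infty,d)$ is unchanged when $s_i$ is replaced by $s_i\one_{(-\infty,d)}$, whose norm is at most $h^\beta/\sqrt{2\beta}$. So \eqref{norms} gives
\[
\|\widehat s_i\one_{(-\infty,d)}\|_\beta\leq C\sqrt n\,h^{2\beta-2a}.
\]
The $\widehat s_i$ are independent and identically distributed. The root mean square norm of their centred average on $(-\infty,d)$ is thus at most $Ch^{2\beta-2a}$. The substitution $x=e^u$ completes the proof.\hfill$\Box$

\subsection{Proofs of Theorem \ref{T2}(i) and Corollary \ref{Cor}}
Put $x_n:=(2/\varepsilon_n)^{1/r}$. Considering in \eqref{eps} the values of $y$ on either side of a median of $G$, we see that $\varepsilon_n\geq ch^{-r}$, so $x_n\leq Ch$. If $v_0$ is a median of $V$, then
\begin{equation}\label{tailS}
\PP(\Sigma>x)\leq2\Fb(v_0x)\leq Cx^{-r}.
\end{equation}
Choose $y$ with $G(y)+(yh)^{-r}\leq2\varepsilon_n$, and let $0<\beta<r$. Since $r<a$, integrating \eqref{tailS} gives
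\[
\E\big[\Sigma^\beta\one\{Y\leq y\}\big]\leq CG(y)^{1-\beta/r},\qquad
\E\Big[\Sigma^\beta\min\Big(1,\frac\Sigma{yh}\Big)^{a-\beta}\Big]\leq C(yh)^{\beta-r}.
\]
Also $h^{2\beta-2a}\leq h^{\beta-r}$. All three bounds are $O(x_n^{\beta-r})$. Theorem \ref{T1} therefore yields
\[
\E M_\beta\leq Cx_n^{\beta-r},\qquad\text{where }M_\beta^2:=\int_0^h\big(\Fh-\Fb\big)^2x^{2\beta-1}dx .
\]
For $I\subset(0,h)$, H\"older's inequality for the measure $dx/x$, with exponents $2\rho$ and $\rho':=2\rho/(2\rho-1)$, gives
\begin{equation}\label{Holder}
\int_I\big|\Fh-\Fb\big|^{1/\rho}dx\leq M_\beta^{1/\rho}\Big(\int_Ix^{\rho'(1-\beta/\rho)}\frac{dx}x\Big)^{1/\rho'} .
\end{equation}
We take $\beta=1/2$ on the part of $(0,h)$ below $x_n$, and some $\beta\in(\rho,r)$ on the part above $x_n$. In both cases the last factor is at most $Cx_n^{1-\beta/\rho}$. By Jensen's inequality, the expectation of \eqref{Holder} is at most $Cx_n^{1-r/\rho}$. Finally, since $|z_+^{1/\rho}-z'^{1/\rho}|\leq|z-z'|^{1/\rho}$ for $z'\geq0$,
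\begin{equation}\label{sup}
\sup_{R\geq0}\big|\widehat\Pi_\rho(R)-\Pi_\rho(R)\big|\leq\int_0^h\big|\Fh-\Fb\big|^{1/\rho}dx+\Pi_\rho(h).
\end{equation}
Here $\Pi_\rho(h)\leq Ch^{1-r/\rho}\leq Cx_n^{1-r/\rho}$. This proves (i), because $x_n^{1-r/\rho}\asymp\varepsilon_n^{1/\rho-\gamma_1}$.\smallskip

\noindent For the corollary, take $\beta=1/2$. We use $Y\geq\tau$, the first inequality in \eqref{tailS} and Karamata's theorem (de Haan and Ferreira, 2006, Theorem B.1.5). They show that the right-hand side in Theorem \ref{T1} is $O(h^\beta\Fb(h))$. By \eqref{Holder} with $I=(0,h)$, the expectation of \eqref{sup} is
\[
O\big(h\Fb(h)^{1/\rho}\big)=O\big(\Pi_\rho(h)\big).
\]
The function $\Pi_\rho$ is decreasing and regularly varying with index $1-r/\rho<0$. Hence $\Pi_\rho(h)/\Pi_\rho(2R_n)\to0$, which proves the first assertion, even with $2R_n$ in place of $R_n$. The second follows from the case $\rho=1$ and $\Pi_1(R_n)/\Pi_1(2R_n)\to2^{r-1}$.\hfill$\Box$

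\subsection{Proof of Theorem \ref{T2}(ii) and (iii)}\label{sub43}
Let $g,\nu,f,q$ be as in Proposition \ref{Prop}. Since $\int g=1/\eta+1/a$, there is a constant $c_1>0$ such that
\[
g_\theta:=\frac{g}{\int g}+\theta c_1\nu,\qquad-1\leq\theta\leq1,
\]
are probability densities. Fix a lognormal rv $\Sigma_*$, independent of $V$, with $\E(\Sigma_*V)^r\leq A/2$. The survival function $\Fb_*$ of $\Sigma_*V$ is continuous and positive. For $y>0$ and a small constant $c_2\in(0,1/2)$, put
\[
x_*:=yh,\qquad p:=c_2x_*^{-r},\qquad\text{and suppose that }p\leq\min\{G(y),1/2\}.
\]
Let $G_y$ be the law of $Y$ given $Y\leq y$. We define $\PP_\theta$ by mixing two types of policies.
\begin{itemize}
\item With probability $p$, the limit has law $G_y$ and, independently, $\log(\Sigma/y)$ has density $g_\theta$.
\item With probability $1-p$, the limit has law $(G-pG_y)/(1-p)$ and, independently, $\Sigma$ is distributed as $\Sigma_*$.
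\end{itemize}
Then $Y$ has cdf $G$. Since $r<a$, we have $\E_\theta X^r\leq A/2+Cpx_*^r\leq A$ when $c_2$ is small. By Markov's inequality, $\PP_\theta\in\mathcal P$. The survival function of $X$ under $\PP_\theta$ is $\Fb_\theta=\Fb_0+\theta\Delta$, where, as $\int f=0$,
\begin{equation}\label{Delta}
\Delta(x):=c_1p\int_{\log(x/y)}^\infty f(u)du=-c_1p\int_{-\infty}^{\log(x/y)}f(u)du .
\end{equation}

\noindent\textit{Step 1: the laws of the data are close.} Give the statistician the type of each policy and its limit, together with $\min(X,y)$ for the first type and $X$ for the second. This determines $(Z,\delta,Y)$ almost surely. Only the law of $\min(\log(X/y),0)$ for the first type depends on $\theta$.

For that type, $\log(X/y)$ has density $k+\theta c_1f$, where $k(u):=\E g_0(u-\log V)$. From $g(u-v)\geq g(u)e^{-a|v|}$ we get $k\geq cg$, and so $\int_0^\infty k\geq c$. On $(-\infty,0)$ we have $|f|\leq Cn^{-1/2}g$, by Proposition \ref{Prop}(ii). The likelihood ratio of $\PP_\theta$ to $\PP_0$ is therefore within $Cn^{-1/2}$ of $1$, both on $(-\infty,0)$ and at the atom $0$.

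It follows that the $\chi^2$-divergence is at most $Cp/n$ for one observation and at most $e^{Cp}-1$ for the sample. When $p$ is small, the total variation distance is thus at most $1/2$. The sum of the two mean absolute errors of an estimator is at least the distance between the two targets times one minus the total variation distance. Hence, for any real functional $\Pi$,
\begin{equation}\label{LeCam}
\inf_{T_n}\max_{\theta\in\{-1,0,1\}}\E_\theta\big|T_n-\Pi[\PP_\theta]\big|\geq\frac14\max_{\theta=\pm1}\big|\Pi[\PP_\theta]-\Pi[\PP_0]\big| .
\end{equation}

\noindent\textit{Step 2: the premiums are far apart.} By \eqref{Delta} and Proposition \ref{Prop}(i) and (iii),
\[
|\Delta(x)|\leq Cp\min\{1,(x/x_*)^{-a}\},\qquad
\Big|\int_0^\infty\Delta(x)dx\Big|=c_1py\Big|\int e^uf(u)du\Big|\geq cpx_* .
\]
Since $a>1$, there is a constant $B>1$ such that, whenever $R\leq x_*/B$,
\begin{equation}\label{mass}
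\Big|\int_R^\infty\Delta\Big|\geq cpx_*\quad\text{and}\quad\Big|\int_{x_*/B}^{Bx_*}\Delta\Big|\geq cpx_* .
\end{equation}
Let $\Pi$ be the functional $\Pi_\rho(R)$. We claim that
\begin{equation}\label{sep}
\max_{\theta=\pm1}\big|\Pi[\PP_\theta]-\Pi[\PP_0]\big|\geq cp^{1/\rho}x_*\asymp x_*^{1-r/\rho}.
\end{equation}
For $\rho=1$ this is \eqref{mass}. For $\rho>1$, concavity shows that $2\Fb_0^{1/\rho}-\Fb_1^{1/\rho}-\Fb_{-1}^{1/\rho}$ is nonnegative. On $[x_*/B,Bx_*]$ the three survival functions are at most $Cp$, so there this difference is at least $cp^{1/\rho-2}\Delta^2$. By \eqref{mass} and the Cauchy--Schwarz inequality, the integral of $\Delta^2$ over that interval is at least $cp^2x_*$. Thus $2\Pi[\PP_0]-\Pi[\PP_1]-\Pi[\PP_{-1}]\geq cp^{1/\rho}x_*$, which implies \eqref{sep}.\smallskip

\noindent\textit{Step 3: choice of $y$.} For (ii), take $y=x_n/h$, so that $x_*=x_n$. The definition \eqref{eps} gives $G(y)\geq\varepsilon_n-x_n^{-r}=x_n^{-r}\geq p$, and $p\to0$ by \eqref{Krein}. Assertion (ii) follows from \eqref{LeCam} and \eqref{sep}.

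For (iii), we use the case $\ell=\infty$ of Proposition \ref{Prop}, in which $h$ is a finite constant. Take $y$ so large that $G(y)\geq1/2$ and $x_*\geq\max(1,BR)$. Now $f$ vanishes on $(-\infty,0)$, so by Step 1 the law of the data does not depend on $\theta$. By \eqref{sep}, the premium does.\hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}
Put $s:=\log(L/\tau)$, $s_-:=\log(L_1/\tau)$ and $s_+:=\log(L_2/\tau)$. For fixed $s'>0$, let $\lambda(s')$ be the root of $U'(\lambda)=s'$. It minimizes $\lambda s'-U(\lambda)$. By Lemma \ref{Lem}(iv), at $\lambda=\lambda(s')$ every factor of the form $C(\lambda h)^C$ is $e^{o(\lambda)}$.\smallskip

\noindent\textit{Upper bound.} Let $\lambda:=\lambda(s_+)$, $\beta:=2a-\lambda<0$ and $\overline e:=n^{-1}\sum_ie_i$. We apply \eqref{size} and \eqref{bias} with $\alpha=1/2$. Since $Y\geq\tau$ and $\E X+\E\Sigma^{1/2}\leq C$,
\[
\E\|\overline e\|_\beta\leq\|\E e_1\|_\beta+\big(n^{-1}\E\|e_1\|_\beta^2\big)^{1/2}\leq Ch^{2a}\tau^{-\lambda}e^{-U(\lambda)} .
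\]
The Cauchy--Schwarz inequality gives $\int_0^L|\overline e(\log x)|dx\leq L^{1-\beta}\|\overline e\|_\beta$. Next, $\Fh(x)+\overline e(\log x)$ is the empirical survival function of $X_1,\dots,X_n$, whose mean absolute error is at most $n^{-1/2}\leq e^{-U(\lambda)}$. Finally, $|z_+^{1/\rho}-\Fb(x)^{1/\rho}|\leq b^{1/\rho-1}|z-\Fb(x)|$ for all real $z$ and $x\leq L$. Therefore
\[
\E\big|\widehat\Pi_\rho(R,L)-\Pi_\rho(R,L)\big|\leq Ch^{2a}e^{\lambda s-U(\lambda)}=e^{-\lambda(s_+-s)+o(\lambda)}\mathcal E_n(L_2),
\]
which is at most $\mathcal E_n(L_2)$ for large $n$.\smallskip

\noindent\textit{Lower bound.} Let $\kappa:=(s-s_-)/4$, $s_0:=s_-+2\kappa$ and $\lambda:=\lambda(s_0)$. Define
\[
\Phi(u):=\int_{-\infty}^u(1-e^{v-u})q(v)dv .
\]
By Proposition \ref{Prop}(iv),
\begin{equation}\label{Phi1}
\int e^{-\lambda u}\Phi(u)du=\frac{\mathcal Lq(\lambda)}{\lambda(\lambda+1)}\geq e^{-U(\lambda)-o(\lambda)},
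\end{equation}
and $|\Phi(u)|\leq Ch^{2a}e^{\lambda'u-U(\lambda')}$ for all $\lambda'\geq1$. Fix $\zeta\in(0,1/2)$ so small that both numbers $s_0(1\pm\zeta)^{-2}$ lie within $\kappa/2$ of $s_0$. Since $U'$ decreases and $\lambda^2U'(\lambda)$ increases, we have $|U'-s_0|\leq\kappa/2$ on $[(1-\zeta)\lambda,(1+\zeta)\lambda]$. Taking $\lambda'=(1\pm\zeta)\lambda$, we get
\begin{equation}\label{Phi2}
e^{-\lambda u}|\Phi(u)|\leq Ch^{2a}e^{-U(\lambda)}\exp\{-\zeta\lambda(|u-s_0|-\kappa/2)\}.
\end{equation}
The region $|u-s_0|\geq\kappa$ is thus negligible in \eqref{Phi1}. It follows that the maximum of $e^{-\lambda u}|\Phi(u)|$ is at least $e^{-U(\lambda)-o(\lambda)}$. By \eqref{Phi2}, it is attained at some $u_*\in[s_0-\kappa,s_0+\kappa]=[s_-+\kappa,s-\kappa]$. For large $n$ we then have
\begin{equation}\label{Phi3}
|\Phi(u_*)|\geq e^{\kappa\lambda/2}\mathcal E_n(L_1),\qquad|\Phi(u)|\leq e^{\lambda(u-u_*)}|\Phi(u_*)|\ \text{ for all }u .
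\end{equation}

We use the laws $\PP_\theta$ of Subsection \ref{sub43} with $y:=Le^{-u_*}\in[\tau e^\kappa,L]$. This is allowed, since $G(y)\geq G(\tau e^\kappa)>0$ and $p\asymp h^{-r}\to0$. These laws belong to $\mathcal P_b$ if $b\leq\Fb_*(L)/2$. By \eqref{Delta} and $\int|f-q|\leq Cn^{-1/2}$, uniformly in $0<x\leq L$,
\[
\Psi(x):=\int_0^x\Delta=-c_1p\,x\big\{\Phi(\log(x/y))+O(n^{-1/2})\big\}.
\]
As $U\leq\ell$, we have $n^{-1/2}\leq\mathcal E_n(L_1)=o(|\Phi(u_*)|)$. So \eqref{Phi3} yields, uniformly on $[0,L]$,
\begin{equation}\label{Psi}
|\Psi(L)|\geq cp|\Phi(u_*)|,\qquad|\Psi(x)/\Psi(L)|\leq2(x/L)^\lambda+o(1).
\end{equation}
Write $\Fb_1^{1/\rho}-\Fb_0^{1/\rho}=\omega_n\Delta$, where $\omega_n:=\rho^{-1}\int_0^1\Fb_\theta^{1/\rho-1}d\theta$. The functions $\omega_n$ are continuous and nondecreasing. They converge uniformly on $[0,L]$ to the continuous function $\omega:=\rho^{-1}\Fb_*^{1/\rho-1}\geq1/\rho$. With $\Pi$ now denoting $\Pi_\rho(R,L)$, integration by parts gives
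\[
\Pi[\PP_1]-\Pi[\PP_0]=\omega_n(L)\Psi(L)-\omega_n(R)\Psi(R)-\int_R^L\Psi\,d\omega_n .
\]
By \eqref{Psi}, for every fixed $L'\in(R,L)$ the last two terms together are at most $|\Psi(L)|\{2(\omega(L)-\omega(L'))+o(1)\}$ in modulus. They are therefore $o(|\Psi(L)|)$, and for large $n$,
\[
\big|\Pi[\PP_1]-\Pi[\PP_0]\big|\geq ch^{-r}e^{\kappa\lambda/2}\mathcal E_n(L_1)\geq4\mathcal E_n(L_1).
\]
Inequality \eqref{LeCam} completes the proof.\hfill$\Box$

\section{\textbf{Appendix}}\label{sec5}

\noindent For $\Re z>0$, let
\begin{equation}\label{defP}
P(z):=\frac2\pi\int_0^\infty\frac{z\min(t^2,1)}{z^2+t^2}dt=\frac4\pi\int_0^1t\arctan\frac zt\,dt .
\end{equation}
If $T$ is a standard Cauchy rv, then for $\lambda>0$,
\begin{equation}\label{Poisson}
\Re U(\lambda+it)=\E W(t+\lambda T),\qquad\Re P(\lambda+it)=\E\min\{(t+\lambda T)^2,1\}.
\end{equation}
In particular $\Re P(\lambda+it)\geq\frac12\min(t^2,1)$, and $0\leq P(\lambda)\leq\min(1,4\lambda/\pi)$.\smallskip

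\noindent The next proposition is the basis of all our lower bounds. It provides a perturbation of the log risk level, located near $d$, which is almost invisible on the negative half-line once the noise has been added.

\begin{proposition}\label{Prop}
Assume \eqref{A2} and let $g(u):=\min\{e^{\eta(u-d)},e^{-a(u-d)}\}$. For all large $n$, there are real continuous functions $\nu$ and $q$ such that, with $f(u):=\E\nu(u-\log V)$:
\begin{enumerate}
\item[(i)] $|\nu|+|f|\leq Cg$ and $\int\nu=\int f=0$;
\item[(ii)] $q=0$ on $(-\infty,0)$ and $|f-q|\leq Cn^{-1/2}g$;
\item[(iii)] $|\int e^uf(u)du|\geq ch$;
\item[(iv)] for all $\lambda\geq1$, $|q(u)|\leq Ch^{2a}e^{\lambda u-U(\lambda)}$ and $\mathcal Lq(\lambda)\geq c(\lambda h)^{-C}e^{-U(\lambda)}$.
\end{enumerate}
If \eqref{Krein} fails, one may also take $\ell=\infty$ and $W=w$ in \eqref{defU}. Then (i)--(iii) hold with $f=q$.
\end{proposition}

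\begin{proof}
Let $\Omega>0$ solve $w(\Omega)=\ell$, and put $v:=\ell/\Omega$. Then $\Omega\to\infty$ and $v/\Omega\leq\mu$. Restricting the integral that defines $d$ to $(\Omega,\infty)$ shows that $v\leq\pi d/2$. In the first three steps, $z=x+it$ lies in the strip $-a\leq x\leq\eta$, and we write
\[
H(t):=\exp\big\{(a^2+2)v\,\one\{|t|\geq\Omega/2\}\big\}.
\]

\noindent\textit{Step 1: a causal transform.} For a constant $K$ and $\Re z>-2a$, define
\[
Q(z):=\frac{z\,h^{2a}}{(z+2a)^{N+3}}\exp\Big\{-U(z+2a)-K\big(d-U'(z+2a)\big)-KvP\Big(\frac{z+2a}\Omega\Big)\Big\}.
\]
We choose $K$ larger than $8(a^2+2)$ and than the constant in Lemma \ref{Lem}(iii). That assertion, with $\lambda=x+2a$, gives
\[
\Re U(z+2a)+KD(z+2a)\geq W(t)+(x+2a)d-C .
\]
The real part of $P((z+2a)/\Omega)$ is nonnegative, and it is at least $1/8$ when $|t|\geq\Omega/2$. Hence, in the strip,
\begin{equation}\label{Qb}
|Q(z)|\leq C(1+|t|)^{-N-2}h^{-x}e^{-W(t)}/H(t).
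\end{equation}

\noindent\textit{Step 2: an entire frequency cutoff.} Let
\[
\chi(z):=\sqrt{v/\pi}\int_{-\Omega}^\Omega e^{v(z-is)^2}ds .
\]
The same expression with the integral taken over $\mathbb R$ equals $1$, and the integrand has modulus $e^{vx^2-v(t-s)^2}$. So $|\chi|$ and $|1-\chi|$ are at most $e^{va^2}$ in the strip. Put $\xi:=\big||t|-\Omega\big|$. We use the Gaussian tail bound and the fact that $w(t)/t^2$ is nonincreasing in $|t|$. For $\Omega\geq2$, they give
\[
\begin{array}{lll}
|1-\chi(z)|\leq e^{v(a^2-\xi^2)},\quad&\ell-w(t)\leq2v\xi,&\text{if }|t|\leq\Omega,\\[3pt]
|\chi(z)|\leq e^{v(a^2-\xi^2)},&w(t)-\ell\leq v(2\xi+\xi^2/2),\quad&\text{if }|t|\geq\Omega .
\end{array}
\]
Now $2\xi-\xi^2/2\leq2$ for all $\xi$. Moreover $a^2+2\xi-\xi^2\leq0$ when $\xi\geq\Omega/2$ and $n$ is large. Using also $|\chi|\leq1+|1-\chi|$, we obtain throughout the strip
\begin{equation}\label{chib}
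|\chi(z)|e^{w(t)-W(t)}\leq2H(t),\qquad|1-\chi(z)|e^{\ell-W(t)}\leq2H(t).
\end{equation}

\noindent\textit{Step 3: inversion.} The function $\phi(z):=\E V^{-z}$ is continuous, bounded and zero-free in the strip, and analytic inside it. By \eqref{A2}, \eqref{Qb} and \eqref{chib},
\[
\Big|\frac{\chi Q}\phi\Big|+|\chi Q|+\sqrt n\,|(1-\chi)Q|\leq C(1+|t|)^{-2}h^{-x}.
\]
Define
\[
\nu(u):=\frac1{2\pi}\int e^{zu}\frac{\chi(z)Q(z)}{\phi(z)}dt,\qquad q(u):=\frac1{2\pi}\int e^{zu}Q(z)dt .
\]
By Cauchy's theorem, these integrals do not depend on $x$. They are real by conjugate symmetry. By Fubini's theorem, $f$ is given by the same formula with $\chi Q$ in the integrand. Thus $|\nu|+|f|+\sqrt n|f-q|\leq Ce^{x(u-d)}$, and the choices $x=\eta$ and $x=-a$ give the bounds in (i) and (ii). By Fourier inversion, $\mathcal L\nu=\chi Q/\phi$ and $\mathcal Lf=\chi Q$ inside the strip. As $Q(0)=0$, we have $\int\nu=\int f=0$.

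Next, $|1-\chi(-1)|\leq e^{v(a^2-\Omega^2)}\to0$. Lemma \ref{Lem}(ii) gives $U(2a-1)\leq(2a-1)d$ and $d-U'(2a-1)\leq C$. Also $vP((2a-1)/\Omega)\leq Cv/\Omega\leq C$. Hence $|\mathcal Lf(-1)|=|\chi(-1)Q(-1)|\geq ch$, which is (iii).\smallskip

\noindent\textit{Step 4: the right half-plane.} For every $x\geq0$, Lemma \ref{Lem}(i) and the inequalities $D\geq0$ and $\Re P\geq0$ give
\[
|Q(z)|\leq|z+2a|^{-2}h^{2a}e^{-U(x+2a)} .
\]
We may therefore move the line defining $q$ to any $x>0$, and $|q(u)|\leq Ch^{2a}e^{xu-U(x)}$. Letting $x\to\infty$ shows that $q(u)=0$ for $u<0$. Moreover $\mathcal Lq(\lambda)=Q(\lambda)$ for $\lambda\geq1$. Since $U(\lambda+2a)\leq U(\lambda)+2ad$,
\[
Q(\lambda)\geq(\lambda+2a)^{-N-3}e^{-U(\lambda)-Kd-Kv}.
\]
As $v\leq\pi d/2$, this completes (ii) and (iv).

If \eqref{Krein} fails and $\ell=\infty$, then $d$ is finite. We omit the term containing $P$ from $Q$ and take $\chi=H=1$. The same arguments give (i)--(iii), with $f=q$.
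\end{proof}

\begin{lemma}\label{Lem}
Let $w$ be a gauge and put $D(z):=d-\Re U'(z)$. For $\lambda>0$ and $t\in\mathbb R$, the following hold.
\begin{enumerate}
\item[(i)] $U(\lambda)\leq\Re U(\lambda+it)\leq\min\{\ell,\,W(t)+U(\lambda)\}$.
\item[(ii)] On $(0,\infty)$, $U'$ decreases from $d$ to $0$, $\lambda^2U'(\lambda)$ increases, and $U'(\lambda)\geq d-2\mu\lambda$. In particular, $\lambda d-\mu\lambda^2\leq U(\lambda)\leq\lambda d$.
\item[(iii)] $D(\lambda+it)\geq0$. If $\lambda\leq3a$, then, with $C$ depending only on $a$ and $\mu$,
\[
\Re U(\lambda+it)\geq W(t)+\lambda d-C\big(1+D(\lambda+it)\big).
\]
\item[(iv)] Under \eqref{Krein}, for fixed $s>0$, the root $\lambda(s)$ of $U'(\lambda)=s$ exists for large $n$, and $\lambda(s)/d\to\infty$.
\end{enumerate}
If \eqref{Krein} fails, (i)--(iii) also hold with $\ell=\infty$.
\end{lemma}

\begin{proof}
(i) We use \eqref{Poisson}. The function $W$ is even and nondecreasing in $|t|$, and $\PP(|t+\lambda T|>s)\geq\PP(|\lambda T|>s)$ for all $s$. This gives the lower bound. The bound by $\ell$ is immediate. The function $\psi(s):=W(\sqrt s)$ is concave with $\psi(0)=0$, so it is subadditive. Hence
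\[
\tfrac12\{W(t+s)+W(t-s)\}\leq\psi(t^2+s^2)\leq W(t)+W(s).
\]
Taking $s=\lambda T$ and using the symmetry of $T$ gives the remaining bound.\smallskip

\noindent(ii) The right derivative of $\psi$ decreases from a value at most $\mu$ to $0$. When $\ell=\infty$, the limit is $0$ because \eqref{Krein} fails. So $\psi'(s)=m\{b:b^2>s\}$ for a measure $m$ on $(0,\infty)$ of mass at most $\mu$. It follows that
\begin{equation}\label{mix}
W(t)=\int\min(t^2,b^2)\,m(db),\quad U(z)=\int b^2P(z/b)\,m(db),\quad d=\frac4\pi\int b\,m(db).
\end{equation}
From \eqref{defP},
\begin{equation}\label{Pp}
P'(z)=\frac4\pi\int_0^1\frac{t^2dt}{z^2+t^2}=\frac4\pi\Big(1-z\arctan\frac1z\Big).
\end{equation}
The first expression gives the two monotonicity properties and the limits of $U'$. The second gives $bP'(\lambda/b)\geq4b/\pi-2\lambda$. Integrating with respect to $m$, and using $U(0+)=0$, proves (ii).\smallskip

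\noindent(iii) By \eqref{mix} and \eqref{Pp}, $D(z)=\frac4\pi\int bD_0(z/b)\,m(db)$, where $D_0(z):=\Re[z\arctan(1/z)]$. From $\arctan(1/z)=\frac12\int_{-1}^1(z-is)^{-1}ds$ we compute
\[
D_0(x+it)=\frac x2\Big(\arctan\frac{t+1}x-\arctan\frac{t-1}x\Big)+\frac t4\log\frac{x^2+(t+1)^2}{x^2+(t-1)^2}.
\]
Both terms are nonnegative. The function $D_0$ extends continuously to $\Re z\geq0$, with values in $[0,\infty]$. It vanishes only at $0$ and tends to $1$ at infinity. It is therefore bounded below by a positive constant on $|z|\geq1/2$, and
\begin{equation}\label{Dlow}
D(\lambda+it)\geq c\int b\,\one\{b<2|t|\}\,m(db)\geq0 .
\end{equation}
Next, on $\Re z>0$,
\[
|P''(z)|=\frac4\pi\Big|\frac z{1+z^2}-\arctan\frac1z\Big|\leq C\Big(1+\frac1{|1+z^2|}\Big),
\]
and $|1+z^2|\geq\max\{\Re z,\,1-|\Im z|\}$. With $P_b(z):=b^2P(z/b)$, this gives
\[
s|P_b''(s+it)|\leq C\big(s+b\,\one\{b<2|t|\}\big),\qquad s>0 .
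\]
The function $s\mapsto\Re[P_b(s+it)-sP_b'(s+it)]$ has derivative $-s\Re P_b''(s+it)$. It tends to $\min(t^2,b^2)$ as $s\downarrow0$, by \eqref{Poisson} and because the singularities of $P'$ are only logarithmic. Integrating over $0<s<\lambda\leq3a$, then with respect to $m$, and applying \eqref{Dlow}, we get
\[
\Re U(\lambda+it)-\lambda\Re U'(\lambda+it)\geq W(t)-C\big(1+D(\lambda+it)\big).
\]
Substituting $\Re U'=d-D$ proves (iii).\smallskip

\noindent(iv) Under \eqref{Krein} we have $d\to\infty$, so the root exists for large $n$. Let $b_0:=\pi d/(8\mu)$. The values $b\leq b_0$ contribute at most $d/2$ to the formula for $d$ in \eqref{mix}. By \eqref{Pp},
\[
U'(\lambda)\geq\frac4{3\pi}\int\frac{b^3}{\lambda^2+b^2}\,m(db)\geq\frac d6\cdot\frac{b_0^2}{\lambda^2+b_0^2}.
\]
Thus $U'(Md)\to\infty$ for every fixed $M>0$. As $U'$ is decreasing, $\lambda(s)>Md$ for all large $n$.
\end{proof}

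\section*{\textbf{References}}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Albrecher, H. and Beirlant, J., 2025. Statistics of extremes for the insurance industry. arXiv:2511.22272.
\item Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A., 2007. Estimation of the extreme value index and extreme quantiles under random censoring. \textit{Extremes} \textbf{10}, 151--174.
\item Bladt, M. and Rodionov, I., 2023. Censored extreme value estimation. arXiv:2312.10499.
\item Brown, H.J. and Grabovsky, Y., 2024. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\item Czado, C. and Van Keilegom, I., 2023. Dependent censoring based on parametric copulas. \textit{Biometrika} \textbf{110}, 721--738.
\item Daskalakis, C., Kontonis, V., Tzamos, C. and Zampetakis, M., 2021. A statistical Taylor theorem and extrapolation of truncated densities. arXiv:2106.15908.
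\item Dym, H. and McKean, H.P., 1976. \textit{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press.
\item Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A., 2008. Statistics of extremes under random censoring. \textit{Bernoulli} \textbf{14}, 207--227.
\item Gatti, S. and W\"uthrich, M.V., 2023. Modeling lower-truncated and right-censored insurance claims with an extension of the MBBEFD class. arXiv:2310.11471.
\item Goegebeur, Y., Guillou, A. and Qin, J., 2024. Conditional tail moment and reinsurance premium estimation under random right censoring. \textit{TEST} \textbf{33}, 230--250.
\item de Haan, L. and Ferreira, A., 2006. \textit{Extreme Value Theory: An Introduction}. Springer.
\item Ibragimov, I.A., 2006. Estimation of analytic densities based on censored data. \textit{J. Math. Sci.} \textbf{133}, 1290--1297.
\item Keatinge, C.L., 1999. Modeling losses with the mixed exponential distribution. \textit{Proc. Casualty Actuarial Society} \textbf{86}, 654--698.
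\item Krein, M.G., 1945. On a problem of extrapolation of A.N. Kolmogorov. \textit{Dokl. Akad. Nauk SSSR} \textbf{46}, 306--309.
\item Nyman, B., 1950. \textit{On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces}. Thesis, Uppsala.
\item Orlitsky, A., Suresh, A.T. and Wu, Y., 2016. Optimal prediction of the number of unseen species. \textit{Proc. Natl. Acad. Sci. USA} \textbf{113}, 13283--13288.
\item Polyanskiy, Y. and Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Soltane, L., Meraghni, D. and Necir, A., 2016. Statistical estimate of the proportional hazard premium of loss under random censoring. arXiv:1602.02605.
\item Stupfler, G., 2019. On the study of extremes with dependent random right-censoring. \textit{Extremes} \textbf{22}, 97--129.
\item Tsiatis, A., 1975. A nonidentifiability aspect of the problem of competing risks. \textit{Proc. Natl. Acad. Sci. USA} \textbf{72}, 20--22.
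\item Wang, S., 1996. Premium calculation by transforming the layer premium density. \textit{ASTIN Bull.} \textbf{26}, 71--92.
\item Wiener, N., 1949. \textit{Extrapolation, Interpolation, and Smoothing of Stationary Time Series}. MIT Press.
\item Zheng, M. and Klein, J.P., 1995. Estimates of marginal survival for dependent competing risks based on an assumed copula. \textit{Biometrika} \textbf{82}, 127--138.
\end{list}}

\end{document}
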